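# The Exact Convergence Rate of the Multiobjective Accelerated Proximal Gradient Method under Nesterov's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** For one objective, the accelerated proximal gradient method has error $O(LR^2/t_k^2)$ whenever its momentum parameters satisfy $t_{k+1}^2-t_{k+1}\le t_k^2$. For several objectives the proof fails, because the auxiliary function that replaces the optimality gap can be negative. We determine what remains true for nondecreasing, linearly growing sequences $(t_k)$. On each fixed problem, the iterates converge and the merit function is $O(1/k^2)$. However, the best bound in terms of the Lipschitz constant $L$ and the radius $R$ has order $LR^2\log^2k/k^2$, already for two objectives. We also show that standard backtracking from an initial step size $s_0$ loses a factor of exact order $\log^2(Ls_0)$.

## 1 Introduction

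When several criteria are minimized together, a common minimizer rarely exists, and one looks for Pareto optimal points instead. We consider the composite problem
$$
(MOP)\qquad \min_{x\in\mathbb R^d}F(x)=(f_1(x)+g_1(x),\dots,f_m(x)+g_m(x))^T,
$$
where all $f_i,g_i:\mathbb R^d\to\mathbb R$ are convex and the $f_i$ are smooth.

For $m=1$, FISTA [2] has error $O(1/t_k^2)$ under Nesterov's inequality
$$
t_{k+1}^2-t_{k+1}\le t_k^2, \tag{1}
$$
and its step sizes may decrease [1, 2, 4]. The reason is that any slack in (1) multiplies the nonnegative gap $F(x_k)-\min F$ and can be discarded. For $m\ge2$ the gap becomes
$$
\sigma_k(z)=\min_i\,[F_i(x_k)-F_i(z)],
$$
which can be negative even when $z$ is Pareto optimal.

Earlier work avoids this obstacle by restricting the parameters. Tanabe et al. [10] proved the rate $O(1/k^2)$ with equality in (1), and then for a two-parameter family [11]. Yin [13] studied point convergence for that family, and rational coefficients appear in [9, 14]. Huang [5] singled out the sign of $\sigma_k$ as the gap in previous analyses, and enlarged the step sizes to restore an equality. Huang et al. [7] observed that the same obstacle leaves ordinary backtracking without a guarantee, and modified $t_k$ instead. Most recently, Huang [6] asked how much freedom the momentum can have. He obtained $o(1/k^2)$, with trajectory-dependent constants, for a family in which $t_{k+1}-t_k$ converges to a limit in $(0,1/2)$.

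We treat (1) itself, with no sign assumption.

- For every nondecreasing sequence satisfying (1), the merit function is $O(LR^2(1+\log t_k)^2/t_k^2)$ (Theorem 4.1).
- If also $t_k\ge ck$, then on each fixed problem the rate is $O(1/k^2)$ and the iterates converge (Theorem 4.2).
- The squared logarithm in the uniform bound is necessary (Theorem 5.1). It arises with two objectives when one alternates between two standard rules, each of which alone gives $O(LR^2/k^2)$.
- The backtracking method of [10, Remark 4.1(vi)] has worst case $\Theta(LR^2\log^2(Ls_0)/k^2)$ for large $k$ (Theorems 6.1 and 6.2).

Thus the obstacle identified in [5] changes the worst-case behavior of the method. Our examples depend on the number of iterations, which Theorem 4.2 shows to be unavoidable for Theorem 5.1. They use nonsmooth $g_i$, and we do not decide sharpness in the subclass $g_i=0$.

## 2 Preliminary Results

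Inequalities between vectors are componentwise, and $\Delta^m$ is the standard simplex. We say that $z$ *dominates* $x$ if $F(z)\le F(x)$. A point $x$ is weakly Pareto optimal if no $z$ satisfies $F(z)<F(x)$. The merit function
$$
u_0(x)=\sup_z\min_i\,[F_i(x)-F_i(z)]
$$
is nonnegative and vanishes exactly at such points.

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz continuous.

**Assumption 2.2.** Every $x$ with $F(x)\le F(x_0)$ is dominated by a point of $\mathbb B=\{z:\|z-x_0\|\le R\}$.

Both assumptions are in force throughout. The second follows from the usual hypothesis [10, Assumption 3.1], whose constant is our $R^2$. It implies that $u_0(x_k)=\max_{z\in\mathbb B}\sigma_k(z)$ whenever $F(x_k)\le F(x_0)$.

We say that Assumption 2.2 holds *globally* if every $x\in\mathbb R^d$ is dominated by a point of $\mathbb B$. This is true for some $R$ if, for example, all $F_i$ are coercive.

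## 3 An accelerated proximal gradient method for multiobjective optimization

Following [10], let $p_s(x,y)$ and $\theta_s(x,y)$ be the minimizer and the minimum of
$$
z\mapsto\max_i\,[\langle\nabla f_i(y),z-y\rangle+g_i(z)+f_i(y)-F_i(x)]+\frac1{2s}\|z-y\|^2 .
$$
For $s\le1/L$, the descent lemma gives
$$
\max_i\,[F_i(p_s(x,y))-F_i(x)]\le\theta_s(x,y). \tag{2}
$$

Call $(t_k)$ *admissible* if it is nondecreasing, satisfies (1), and has $t_0=t_1=1$. Then $t_{k+1}\le t_k+1$. Starting from $x_{-1}=x_0$, consider the iteration
$$
\beta_k=\frac{t_{k-1}-1}{t_k},\qquad y_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad x_k=p_{s_k}(x_{k-1},y_k). \tag{3}
$$

> **Algorithm 1.**
> **Input:** $x_0$, a step size $s\le1/L$, and an admissible sequence $(t_k)$.
> **For** $k=1,2,\dots$, compute $x_k$ by (3) with $s_k=s$.

Nonincreasing step sizes will be needed later, so our notation allows them. Put $A_0=0$ and
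$$
a_k=s_kt_k,\qquad A_k=s_kt_k^2,\qquad \delta_k=A_{k-1}-A_k+a_k\ge0,\qquad \rho_k=\delta_{k+1}/A_k\in[0,1].
$$
We call $\delta_k$ the *slack*. Let $\Delta x_k=x_k-x_{k-1}$ and $w_k=x_{k-1}+t_k\Delta x_k$. Then $w_0=x_0$ and
$$
y_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{w_{k-1}}{t_k},\qquad x_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{w_k}{t_k}. \tag{4}
$$
Finally, put
$$
\vartheta_k=\max_i\,[F_i(x_k)-F_i(x_{k-1})],\qquad E_k(z)=A_k\sigma_k(z)+\tfrac12\|w_k-z\|^2 .
$$
The following estimates are essentially those of [10].

**Proposition 3.1.** *If (2) holds at step $k$, there is $\lambda_k\in\Delta^m$ such that, for all $z$,*
$$
2s_k\vartheta_k+\|\Delta x_k\|^2\le\beta_k^2\|\Delta x_{k-1}\|^2, \tag{5}
$$
$$
A_k\vartheta_k+\tfrac12\|w_k-z\|^2\le a_k\langle\lambda_k,F(z)-F(x_{k-1})\rangle+\tfrac12\|w_{k-1}-z\|^2. \tag{6}
$$
*If (2) holds at every step, then*
$$
E_1(z)\le\tfrac12\|x_0-z\|^2,\qquad E_{k+1}(z)\le(1-\rho_k)E_k(z)+\tfrac{\rho_k}2\|w_k-z\|^2. \tag{7}
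$$

*Proof.* By the optimality conditions, the maximum in the subproblem can be replaced by a $\lambda_k$-weighted sum without changing the minimizer or the minimum. Strong convexity, (2) and the convexity of $f_i$ give, for all $\zeta$,
$$
\vartheta_k+\frac{\|\zeta-x_k\|^2}{2s_k}\le\langle\lambda_k,F(\zeta)-F(x_{k-1})\rangle+\frac{\|\zeta-y_k\|^2}{2s_k}.
$$
Taking $\zeta=x_{k-1}$ gives (5). Taking $\zeta=(1-1/t_k)x_{k-1}+z/t_k$ and using (4) gives (6). Since $\sigma_k-\sigma_{k-1}\le\vartheta_k$, inequality (6) implies $E_k\le E_{k-1}-\delta_k\sigma_{k-1}$, which is (7). ∎

## 4 Convergence Rate of Algorithm 1

By (5), each sequence $F_i(x_k)+\|\Delta x_k\|^2/(2s)$ is nonincreasing. In particular, $F(x_k)\le F(x_0)$. In the proofs we replace $F$ by $sF$, so that $s=1$.

**Theorem 4.1.** *For every admissible sequence and every $K\ge1$, Algorithm 1 satisfies*
$$
u_0(x_K)\le\frac{221R^2(1+2\log_2t_K)^2}{s\,t_K^2},\qquad \|w_K-x_0\|\le24R(1+2\log_2t_K).
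$$

*Proof.* Choose $z_k\in\mathbb B$ with $\sigma_k(z_k)=u_0(x_k)\ge0$, and put $z=z_K$. By (5), the sequence $2\sigma_k(z)+\|\Delta x_k\|^2$ is nonincreasing. It is therefore nonnegative for $k\le K$, and we denote its square root by $\eta_k$. Since $\beta_{k+1}\le1-1/t_k$, inequality (5) gives
$$
\eta_k^2-\eta_{k+1}^2\ge\|\Delta x_k\|^2/t_k. \tag{8}
$$
Set
$$
V=\max_{1\le k\le K}t_k\max\{\eta_k,\|\Delta x_k\|\},\qquad \Theta=\sum_{k<K}\frac{t_{k+1}-t_k}{t_k}.
$$
Since $u\le\log_2(1+u)$ on $[0,1]$, we have $\Theta\le\log_2t_K$.

Define functions $U_k$ by the recursion (7) with equalities, so that $E_k\le U_k$. Each $U_k$ is a convex combination of the functions $\frac12\|w_j-\cdot\|^2$ with $j<k$. Hence $\sqrt{2U_k}$ is 1-Lipschitz, and the minimizer $c_k$ of $U_k$ satisfies
$$
c_1=x_0,\qquad c_{k+1}=c_k+\rho_k(w_k-c_k).
$$

We have $U_{k+1}-U_k=\rho_k\psi_k$, where $\psi_k=\frac12\|w_k-\cdot\|^2-U_k$. The function $\psi_k$ is affine with gradient $c_k-w_k$, and $\psi_k\le-A_k\sigma_k$. Thus $\psi_k(z)\le0$ if $\sigma_k(z)\ge0$. Also $\psi_k(z_k)\le0$, so $\psi_k(z)\le2R\|w_k-c_k\|$ in every case. With $\mathcal N=\{1\le k<K:\sigma_k(z)<0\}$, we obtain
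$$
M^2:=2\max_{k\le K}U_k(z)\le R^2+4R\sum_{k\in\mathcal N}\rho_k\|w_k-c_k\|.
$$

Write $w_k-c_k=b_k+t_k\Delta x_k$, where $b_k=x_{k-1}-c_k$. Then $b_1=0$ and
$$
b_{k+1}=(1-\rho_k)b_k+(1-\rho_kt_k)\Delta x_k,
$$
where
$$
1-\rho_kt_k=\frac{(t_{k+1}-t_k)(t_{k+1}+t_k-1)}{t_k}\in[0,\,2(t_{k+1}-t_k)].
$$
Taking norms and summing gives $\sum_{k<K}\rho_k\|b_k\|\le2V\Theta$.

For $k\in\mathcal N$ we have $\eta_k<\|\Delta x_k\|$, so (8) gives $\|\Delta x_k\|\le2t_k(\eta_k-\eta_{k+1})$. Using $\rho_kt_k\le1$ and summing by parts,
$$
\sum_{k\in\mathcal N}\rho_kt_k\|\Delta x_k\|\le2\sum_{k<K}t_k(\eta_k-\eta_{k+1})\le2V(1+\Theta).
$$
Consequently, $M^2\le R^2+8RV(1+2\Theta)$.

It remains to bound $V$. We have $\|w_k-z_k\|\le\sqrt{2U_k(z_k)}\le M+2R$, so $\|w_k-x_0\|\le M+3R$. By (4), the same bound holds for $x_k$. Therefore
$$
t_k\|\Delta x_k\|\le2(M+3R),\qquad t_k^2\eta_k^2\le M^2+4(M+3R)^2,
$$
and $V\le\frac94(M+3R)$. Thus $M^2\le R^2+18R(M+3R)(1+2\Theta)$, which forces $M\le21R(1+2\Theta)$. Both claims follow, because $2t_K^2u_0(x_K)\le M^2$. ∎

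On a fixed problem, the logarithm can be removed by retaining the multipliers in (6).

**Theorem 4.2.** *Let $(t_k)$ be admissible with $t_k\ge ck$ for some $c>0$. Then the iterates of Algorithm 1 converge to a weakly Pareto optimal point, and $\sup_kk^2u_0(x_k)<\infty$.*

*Proof.* Theorem 4.1 gives $\|w_k\|=O(\log k)$ and $\|\Delta x_k\|=O(\log k/k)$. Each $F_i(x_k)$ is bounded below by $\min_{\mathbb B}F_i$, so (5) shows that $F(x_k)$ converges to some $\phi\in\mathbb R^m$. The set $Z=\{z:F(z)\le\phi\}$ is nonempty by Assumption 2.2 and compactness.

Define $h_k$, up to an additive constant, by $h_k-h_{k-1}=\vartheta_k$. Both $F_i(x_k)-h_k$ and $h_k+\frac12\|\Delta x_k\|^2$ are nonincreasing. Hence $h_k$ is bounded below and converges, and we normalize its limit to zero. Then
$$
h_k\ge-\tfrac12\|\Delta x_k\|^2,\qquad r_k:=F(x_k)-\phi-h_k\mathbf 1\downarrow0 .
$$
With $\mathcal E_k(z)=A_kh_k+\frac12\|w_k-z\|^2$, inequality (6) reads
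$$
\mathcal E_k(z)\le\mathcal E_{k-1}(z)-\delta_kh_{k-1}-a_k\langle\lambda_k,r_{k-1}\rangle+a_k\langle\lambda_k,F(z)-\phi\rangle. \tag{9}
$$

Let $\epsilon=c^2/4$ and $k_n=\lceil(1+\epsilon)^n\rceil$. For large $n$, define the following sums over $k_n<k\le k_{n+1}$:
$$
T_n=\sum a_k\asymp k_n^2,\qquad \bar\lambda_n=T_n^{-1}\sum a_k\lambda_k .
$$
Sum (9) over the same range and divide by $T_n$. Since $\mathcal E_k(z)=o(k^2)$, $h_k\to0$ and $\delta_k\le a_k$, every cluster point of $(\bar\lambda_n)$ belongs to the compact set
$$
\Lambda=\{\lambda\in\Delta^m:\langle\lambda,F(z)-\phi\rangle\ge0\text{ for all }z\}.
$$
It follows that, for each large $n$, some $\lambda\in\Lambda$ satisfies $\bar\lambda_n\ge(1-\epsilon)\lambda$. Indeed, along any convergent subsequence the limit eventually has this property.

Put $\gamma_k=\min_{\lambda\in\Lambda}\langle\lambda,r_k\rangle$. This sequence is nonnegative and nonincreasing, and the definition of $\Lambda$ gives
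$$
0\le u_0(x_k)\le h_k+\gamma_k .
$$
Let $b_k=(1-\epsilon)T_n$ if $k=k_{n+1}$ with $n$ large, and let $b_k=0$ otherwise. Since $r_k$ is nonincreasing,
$$
P_K:=\sum_{k\le K}a_k\langle\lambda_k,r_{k-1}\rangle\ge\sum_{k\le K}b_k\gamma_{k-1}.
$$
For large $K$, using $a_k\le k$, we have
$$
\sum_{k\le K}b_k\ge\sum_{k\le K}a_k-3\epsilon K^2\ge(1+\epsilon)\Big(\sum_{k\le K}a_k-A_K\Big)=(1+\epsilon)\sum_{k\le K}\delta_k .
$$
Summation by parts now gives $P_K\ge(1+\epsilon)G_K-O(1)$, where $G_K=\sum_{k\le K}\delta_k\gamma_{k-1}$. For $z\in Z$, inequality (9) and $-h_k\le\gamma_k$ imply
$$
\mathcal E_K(z)\le\mathcal E_0(z)+G_K-P_K\le O(1)-\epsilon G_K .
$$

On the other hand, the lower bound on $h_k$ gives $\mathcal E_k(z)\ge t_k\langle\Delta x_k,x_{k-1}-z\rangle$. Hence
$$
\|x_k-z\|^2\le\|x_{k-1}-z\|^2+2\mathcal E_k(z)/t_k+\|\Delta x_k\|^2 .
$$
Since $\sum1/t_k=\infty$ and $\sum\|\Delta x_k\|^2<\infty$, the sequence $\mathcal E_k(z)$ cannot tend to $-\infty$. Thus $G_K$ and $P_K$ are bounded, and (9) shows that $\mathcal E_k(z)$ has a finite limit.

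Boundedness of $P_K$ gives $\gamma_k=O(k^{-2})$, so $A_kh_k$ is bounded below. Therefore $w_k$ and $x_k$ are bounded, and $u_0(x_k)\le h_k+\gamma_k=O(k^{-2})$.

We finish with the argument of Jang and Ryu [8] and Boţ et al. [3]. Any two cluster points $z,z'$ of $(x_k)$ lie in $Z$. Subtracting their energies shows that $\langle w_k,z-z'\rangle$ converges. By (4) and $\sum1/t_k=\infty$, so does $\langle x_k,z-z'\rangle$, and hence $z=z'$. The limit is weakly Pareto optimal because $u_0$ is lower semicontinuous. ∎

## 5 Sharpness of the convergence rate

Fix $\alpha>3$ and consider the two rules
$$
\text{(F)}\quad t_k=\tfrac12+\sqrt{\tfrac14+t_{k-1}^2},\qquad\qquad \text{(C)}\quad t_k=t_{k-1}+\frac1{\alpha-1}.
$$
Rule (F) is that of FISTA. Rule (C), used alone, produces the coefficients $(k-1)/(k+\alpha-1)$. With $s=1/L$, either rule alone gives $u_0(x_k)=O(LR^2/k^2)$ [10, 11].

**Theorem 5.1.** *There are $c>0$ and an admissible sequence, each step of which follows (F) or (C), with the following property. For every $s>0$ and every sufficiently large $K$, there is a problem with $m=2$ and $f_1=f_2=0$ on which Algorithm 1 gives*
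$$
u_0(x_K)\ge c\,\frac{R^2\log^2K}{sK^2}.
$$
*In this problem Assumption 2.2 holds globally, and all weakly Pareto optimal points lie in $\mathbb B$.*

As in convex interpolation [12], we first prescribe the iterates and then find functions that generate them.

Fix $K$, $(t_k)$ and $(s_k)$. A *run* consists of a point $x_0$, vectors $v_1,\dots,v_K$, real *heights* $h_0,\dots,h_K$, and comparison points $z_0,\dots,z_K$. With $y_k$ as in (3), it determines
$$
x_k=y_k-s_kv_k,\qquad w_k=w_{k-1}-a_kv_k,\qquad \ell_k(z)=h_k+\langle v_k,z-x_k\rangle .
$$
The direct sum of two runs is formed by concatenating vectors and adding heights. Its functions $\ell_k$ are the sums of those of the two runs.

Split $\{0,\dots,K\}$ into consecutive *blocks*. Call $k\ge1$ a *cut* if it is the first index of a block.

**Lemma 5.2.** *Suppose that a run satisfies*
$$
\ell_k(x_j)\le h_j,\qquad \ell_k(z_j)\le h_j \tag{10}
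$$
*in both of the following cases:*

*(a) $j$ lies in the block of $k$ or in a later block;*

*(b) $k$ is a cut and $j$ is arbitrary.*

*Suppose also that $\|z_j-x_0\|<R$ for all $j$, and that $\ell_k(z_K)\le h_K-\Gamma$ for all $k$, where $\Gamma\ge0$. Then, after taking a direct sum with an arbitrarily small run, the points $x_k$ are generated by (3) on a problem with $m=2$ and $f_1=f_2=0$. For this problem, Assumption 2.2 holds globally, all weakly Pareto optimal points lie in $\mathbb B$, and $u_0(x_K)\ge\Gamma$.*

*Proof.* We first make the inequalities strict and the points affinely independent. Consider the auxiliary run with $x_0=0$ and $v_k=-4^{-k}(e_1+\dots+e_k)$. The coordinates of $\Delta x_i$ are nonincreasing and nonnegative, and exactly the first $i$ are positive. Let $S_i$ be their sum, and set $h_{i-1}-h_i=\frac32\,4^{-i}S_i$. Then
$$
-\langle v_k,\Delta x_i\rangle=4^{-k}S_i<h_{i-1}-h_i\qquad(i\le k),
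$$
$$
-\langle v_k,\Delta x_i\rangle\ge4^{-k}(k/i)S_i>h_{i-1}-h_i\qquad(i>k).
$$
Hence $\ell_k(x_j)<h_j$ for $j\ne k$. Let $z_j$ be $x_K+e_1$ plus a new orthogonal unit vector, a different one for each $j$. Then $\ell_k(z_j)<h_j$, and the $2K+2$ points $x_j,z_j$ are affinely independent.

Scale the vectors of this run by a small $\varepsilon$ and its heights by $\varepsilon^2$, and take the direct sum with the given run. The resulting points $x_j,z_j$ are the vertices of a simplex $\Sigma$.

Put $\hat h(x_j)=h_j$. Choose $\hat h(z_j)$ slightly below $h_j$ for $j<K$, and $\hat h(z_K)$ slightly below $h_K-\Gamma$. Then there is $\mu>0$ such that, in cases (a) and (b),
$$
\ell_k(\xi)\le\hat h(\xi)-\mu\qquad\text{for }\xi\in\{x_j,z_j\}\setminus\{x_k\}.
$$

Number the blocks $0,\dots,B$. For a large $Y>1$, put $\varrho_b=\mu Y^{B-b}$. Choose affine functions $G_1,G_2$ such that, at the vertices with index in block $b$,
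$$
G_1=\hat h,\qquad G_2=\hat h+\varrho_b .
$$
Define $g_i=G_i+M_0\operatorname{dist}(\cdot,\Sigma)$, where $M_0>\max_i\|\nabla G_i\|+\max_k\|v_k\|$.

If $k$ is a cut, then $g_1\ge\ell_k$ at all vertices. If $k$ lies in block $b$ and is not a cut, put $\nu=Y^{b-B}\in(0,1]$. At a vertex of block $b'$,
$$
(1-\nu)g_1+\nu(g_2-\varrho_b)=\hat h+\mu(Y^{b-b'}-1)\ge\ell_k .
$$
For $b'\ge b$ this follows from (a), and for $b'<b$ it holds because $Y$ is large. Both inequalities extend from the vertices to $\Sigma$, and then to the whole space by the choice of $M_0$.

Let $\Phi_k=\max_i[g_i-g_i(x_{k-1})]$. In either case we have shown that $\Phi_k\ge\ell_k-h_{k-1}$. Equality holds at $x_k$, since $\varrho_b$ decreases with $b$. Thus $v_k\in\partial\Phi_k(x_k)$, which means that $x_k=p_{s_k}(x_{k-1},y_k)$.

Finally, projecting an outside point onto $\Sigma$ strictly decreases both objectives. So does transferring barycentric weight from $x_j$ to $z_j$. Hence every point outside $\operatorname{conv}\{z_j\}\subset\mathbb B$ is strictly dominated by a point of this set. Comparing $x_K$ with $z_K$ gives $u_0(x_K)\ge\Gamma$. ∎

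The next proposition will also be used for backtracking.

**Proposition 5.3.** *For each $c_0\in(0,1/2]$ there are $c>0$, $C>1$ and a multiple $Q\ge8$ of $4$ with the following property. Let $H\ge1$ and $K\ge C^H$ be integers, with $Q^I<K\le Q^{I+1}$. Call the intervals $(Q^j/4,Q^j/2]$, $I-H<j\le I$, windows. Suppose that:*

1. *$(t_k)$ is admissible and $t_k\ge c_0k$;*
2. *$s_1=1$, and $s_k$ is constant except that it may be halved at the first step of each window;*
3. *$\delta_k=0$ for all $k\in(Q^{I-H},Q^I]$ outside the windows, and $\sum_{q<k\le2q}\delta_k\ge c_0A_q$ for each window $(q,2q]$.*

*Then some run satisfies the hypotheses of Lemma 5.2 with $\Gamma\ge cR^2H^2/(s_KK^2)$.*

*Proof.* The run repeats a motion with three parts. It *falls* to a slightly negative height, *slides* at that height through a window, and *climbs* back. The slack adds energy during the slide, and almost no energy is lost elsewhere.

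We choose a small $\eta>0$, then a large $Q$, then a large integer $n_0$, and finally a large $C$. Constants in $O(\cdot)$ and $\asymp$, and the positive constants $c_1,c_2,C_1$, depend only on $c_0$. The symbol $o(1)$ denotes a quantity that the last three choices make arbitrarily small, uniformly in $H$, $K$ and the indices.

Put $N=n_0+H$ and
$$
p_n=Q^{I-N+n},\qquad q_n=p_{n+1}/4,\qquad \epsilon_n=n/A_{q_n}.
$$
The windows are $(q_n,2q_n]$ for $n_0\le n<N$. *Period $n$* consists of the indices in $(p_n,p_{n+1}]$, except that period $n_0$ begins at $0$ and period $N$ ends at $K$. The hypotheses give $A_{p_n}=o(A_{q_n})$ and $A_{q_n}=o(A_{q_{n+1}})$. In particular, $\epsilon_{n+1}=o(\epsilon_n)$.

In period $n$ we arrange that
$$
\ell_k(z)=\langle v_k,z\rangle-\epsilon_{n+1},\qquad \ell_k(x_{k-1})=h_{k-1}. \tag{11}
$$
Then (4) gives $h_k=(1-1/t_k)h_{k-1}+\ell_k(w_k)/t_k$. Consequently, the energy $\mathcal E_k=A_kh_k+\frac12\|w_k\|^2$ satisfies
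$$
\mathcal E_k-\mathcal E_{k-1}=-\delta_kh_{k-1}-a_k\epsilon_{n+1}-\tfrac12a_k^2\|v_k\|^2. \tag{12}
$$

Let the vectors $e,e_n,e_n'$ be orthonormal, and take $x_0=n_0e$. The vectors $e_n,e_n'$ are first used in period $n$. Write $J_n=\|w_{q_n}\|$ for $n_0\le n<N$, and $J_{n_0-1}=n_0$. We maintain inductively
$$
c_0n^2/3\le J_n^2\le C_1n^2. \tag{13}
$$

*Step 1: the fall.* Let $q=q_n$. Let $p=p_n$, except that $p=0$ if $n=n_0$. With $J=J_{n-1}$ and $\tau_0=c_0^2/64$, assume that
$$
\|x_p\|^2,\ \|w_p\|^2,\ \langle x_p,w_p\rangle\in[0.9J^2,1.1J^2],\qquad h_p=\tau_0J^2/A_q. \tag{14}
$$
For $n=n_0$ this defines $h_0$.

Suppose first that $n<N$. For $p<k\le q$, use the constant vector $v=Gw_p-G'e_n$. Condition (11) forces $G=(h_p+\epsilon_{n+1})/\langle x_p,w_p\rangle$. By (13), $A_q\epsilon_n=n=o(J^2)$, so $\tau:=GA_q$ lies in $[\tau_0/2,2\tau_0]$.

There is no slack on $(p_n,q]$, so
$$
A_qx_q=A_{p_n}x_{p_n}+\sum_{p_n<k\le q}a_kw_k .
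$$
The numbers $A_{p_n}$, $\max_{p<k\le q}a_k$ and $\sum_{p<k\le p_n}a_k$ are all $o(A_q)$. Therefore
$$
w_q=w_p-(1+o(1))A_qv,\qquad x_q=w_p+o(1)(x_p-w_p)-(\tfrac12+o(1))A_qv,
$$
with coefficients independent of $v$. The requirement $h_q=-\epsilon_n$ thus becomes $A_q^2\|v\|^2=(2\tau+o(1))\|w_p\|^2$, and it determines $G'>0$. We obtain
$$
w_q=(1-\tau)w_p+\sqrt{2\tau-\tau^2}\,\|w_p\|e_n+o(J),\qquad x_q=\tfrac12(w_p+w_q)+o(J).
$$
Up to $o(J)$, the vector $w$ has been rotated through the angle $\arccos(1-\tau)$. Orient the plane $P$ spanned by $x_q,w_q$ so that $\det(x_q,w_q)>0$. Then
$$
\begin{gathered}
\|x_q\|\le J_n,\qquad \langle x_q,w_q\rangle\ge0.99J_n^2,\qquad \det(x_q,w_q)\ge c_1J_n^2,\\
A_q\|v\|\le J_n,\qquad A_q\langle v,w_q\rangle\le-c_1J_n^2,\qquad A_q\langle v,e_n\rangle\le-c_1J_n .
\end{gathered}\tag{15}
$$

Period $N$ consists of a final fall, with $G$ given by the same formula and $G'=0$. In every fall, including this one, $G\sum a_k\le32\tau_0/c_0^2=1/2$. Hence
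$$
w_k\in[\tfrac12,1]\,w_p+\mathbb Re_n. \tag{16}
$$
In the final fall, (14) and (16) give $\ell_k(w_k)\ge h_p/3$. So all its heights are at least $h_{p_N}/3$.

*Step 2: the slide and the climb.* Let $n<N$ and $q=q_n$. We use *local units*, in which points are divided by $J_n$, the numbers $a_k,A_k$ by $A_q$, the vectors $v_k$ by $J_n/A_q$, and heights by $J_n^2/A_q$. In these units $\epsilon_n=o(1)$, and for $q<k\le4q$,
$$
a_k=o(1),\qquad \sum_{q<i\le4q}a_i=O(1),\qquad \Pi_k:=\prod_{q<i\le k}(1-1/t_i)\asymp1 .
$$

Let a bar denote projection onto $P$. For $x\in P$, define $x^\perp\in P$ by $\langle x^\perp,z\rangle=\det(x,\bar z)$. Let $\pi\in P$ satisfy $\langle\pi,x_q\rangle=\langle\pi,w_q\rangle=1$. Then $\|\pi\|=O(1)$ by (15). For $q<k\le4q$, put
$$
v_k=-\eta e_n'-(\epsilon_n-\epsilon_{n+1})\pi+\sum_{q<i\le k}\gamma_i\bar x_{i-1}^\perp, \tag{17}
$$
where the $\gamma_i\ge0$ are still to be chosen. Condition (11) holds for every choice. With $D_k=\det(\bar x_k,\bar w_k)$, we also have
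$$
\ell_k(w_k)=-\epsilon_n+\sum_{q<i\le k}\big(\gamma_iD_{i-1}-a_i\|v_i\|^2\big). \tag{18}
$$

As long as $\sum\gamma_i\le\eta^{3/2}$, induction on $k$ gives $\|\bar x_k\|\le2$, $\|\bar v_k\|=O(\eta^{3/2})$, and
$$
\bar w_k=w_q+O(\eta^{3/2}),\qquad \bar x_k=\Pi_kx_q+(1-\Pi_k)w_q+O(\eta^{3/2}).
$$
In particular, $D_k\ge c_2$ and $\eta^2\le\|v_k\|^2\le2\eta^2$.

For $q<k\le2q$, the intermediate value theorem provides $\gamma_k\in[0,2\eta^2a_k/c_2]$ with $\gamma_kD_{k-1}=a_k\|v_k\|^2$. By (18), $h_k=-\epsilon_n$ throughout the window. This is the slide.

For the climb, take $\gamma_{2q+1}=\gamma$ and set all later $\gamma_k$ to zero. There is no slack on $(2q,4q]$. With $T=A_{4q}-A_{2q}\asymp1$, equation (18) gives
$$
A_{4q}(h_{4q}+\epsilon_n)=T\gamma D_{2q}-(\tfrac12T^2+o(1))\|v_{4q}\|^2 .
$$
The right side is negative at $\gamma=0$ and exceeds $\eta^2$ at some $\gamma=O(\eta^2)$. We may therefore choose $\gamma=O(\eta^2)$ so that $h_{4q}=\tau_0A_{q_n}/A_{q_{n+1}}=o(1)$. Substituting into (18) yields
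$$
\langle v_{4q},w_{4q}\rangle=-\tfrac12T\|v_{4q}\|^2+o(1)\le-T\eta^2/3. \tag{19}
$$

All values considered have $\sum\gamma_i=O(\eta^2)$, so the condition $\sum\gamma_i\le\eta^{3/2}$ was respected. The components of $x_k,w_k$ along $e_n'$ are $O(\eta)$. Hence (14) holds at $4q=p_{n+1}$, and the next fall can begin.

We record a geometric consequence. We have
$$
\det(\pi,w_q)=\frac{1-\langle x_q,w_q\rangle}{D_q}\ge0,\qquad \det(-\bar x_i^\perp,w_q)=\langle\bar x_i,w_q\rangle>0 .
$$
By (17), $\det(\bar w_k,w_q)\ge0$. Also $\det(x_q,\bar w_k)>0$, since $\bar w_k$ is close to $w_q$. Thus every $\bar w_k$, and hence every $\bar x_k$, lies in the convex cone $\mathcal C_n$ generated by $x_q,w_q$. Since $D_k=(t_k-1)\det(\bar x_{k-1},\bar x_k)>0$,
$$
\bar x_q,\ \bar x_{q+1},\ \dots,\ \bar x_{4q},\ \bar w_{4q}\quad\text{lie in counterclockwise order in }\mathcal C_n. \tag{20}
$$

*Step 3: growth of the energy.* Return to the original units. If $n+1<N$, sum (12) over $q_n<k\le q_{n+1}$. The first term contributes $\epsilon_n\sum_{q_n<k\le2q_n}\delta_k$, which lies between $c_0n$ and $O(n)$. The other two terms have total size
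$$
O\big(A_{q_n}\epsilon_{n+1}+A_{q_{n+1}}\epsilon_{n+2}+J_n^2/q_n\big)=o(n).
$$
Since $\mathcal E_{q_n}=\frac12J_n^2-n$, we get
$$
c_0n\le J_{n+1}^2-J_n^2\le C_1n
$$
for a suitable $C_1\ge2$. Together with $J_{n_0}=(1+o(1))n_0$, this proves (13). In particular,
$$
h_K\ge\frac{\tau_0J_{N-1}^2}{3A_{q_N}}\ge\frac{\tau_0c_0H^2}{9Q^2s_KK^2}. \tag{21}
$$

*Step 4: condition (a).* The blocks are the falls, with index $0$ included in the first, and the intervals $(q_n,4q_n]$.

All heights in period $n$ are at least $-\epsilon_n$. Indeed, while $v_k$ is constant, $\ell_k(w_k)$ decreases. Once $h_k$ starts to decrease it therefore continues to do so, and its minimum over such a stretch occurs at an end.

We verify $\ell_k(x_j)\le h_j$ in four cases. In (ii) and (iii) we use local units, with $q=q_n$.

(i) *The indices lie in the same block.* In a fall there is equality. In the other blocks, (17) gives
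$$
h_j-\ell_k(x_j)=
\begin{cases}
\sum_{k<i\le j}\gamma_i\det(\bar x_{i-1},\bar x_j),&j\ge k,\\[2pt]
\sum_{j<i\le k}\gamma_i\det(\bar x_j,\bar x_{i-1}),&j<k.
\end{cases}
$$
Both sums are nonnegative by (20).

(ii) *$k$ lies in fall $n$ and $j\in(q,4q]$.* By (15), $\ell_k(w_j)\le-c_1+O(\eta^{3/2})\le-\epsilon_n$ for all these $j$. Since $\ell_k(x_q)=-\epsilon_n$, equation (4) gives $\ell_k(x_j)\le-\epsilon_n\le h_j$.

(iii) *$k\in(q,4q]$ and $j$ lies in the next fall.* By (16), $\bar x_j$ and $\bar w_j$ lie in the cone generated by $\bar x_{4q},\bar w_{4q}$. Hence (17) and (20) give $\ell_k\le\ell_{4q}$ at $x_j$ and at $w_j$. By (16) and (19), $\ell_{4q}(w_j)\le-T\eta^2/6$, whereas $\ell_j(w_j)=o(1)$. The functions $\ell_{4q}$ and $\ell_j$ agree at $x_{4q}$, so (4) gives $\ell_{4q}(x_j)\le\ell_j(x_j)=h_j$.

(iv) *The remaining pairs.* We claim that
$$
\langle v_k,x_j\rangle\le0,\qquad\langle v_k,w_j\rangle\le0\qquad\text{whenever }k\le q_n\le j\text{ for some }n<N .
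$$
First let $j=q_n$. For $k$ in fall $n$, the claim follows from (15) and $\langle v_k,x_{q_n}\rangle=\epsilon_{n+1}-\epsilon_n$. For $k$ in the preceding block, it follows from (iii) and (19), since $\langle v_k,x_{q_n}\rangle=\ell_k(x_{q_n})+\epsilon_n$.

From $q_n$ to the end of the next fall, all $x_j,w_j$ lie in $\mathcal C_n+\operatorname{span}(e_n',e_{n+1})$. The two new directions are orthogonal to every $v_k$ with $k\le q_n$. The claim therefore follows by induction on $n$.

For a remaining pair with $k$ in period $n$, the claim applies and $j$ lies in a later period. Thus $\ell_k(x_j)\le-\epsilon_{n+1}\le h_j$.

We now choose the comparison points. For $j$ in period $n<N$, take
$$
z_j=\zeta(e_n+e_n'),\qquad \zeta=\frac4{\eta\sqrt{c_0}}.
$$
For $k$ in the same period, (13), (15) and (17) give
$$
\langle v_k,z_j\rangle\le-\frac{\zeta\eta J_n}{2A_{q_n}}\le-\epsilon_n .
$$
For $k$ in an earlier period, $\langle v_k,z_j\rangle=0$. In both cases (11) gives $\ell_k(z_j)\le-\epsilon_n\le h_j$.

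In period $N$, take $z_j=0$. Then $\ell_k(z_j)<0<h_j$ for all $k$. This proves (a), and we may take $\Gamma=h_K$.

*Step 5: condition (b).* Put $k_0=p_{n_0}$. Since $K\ge C^H$, the numbers $K/k_0$, $2^H$, $N$ and $\zeta$ are at most $K^{o(1)}$. Hence $\|v_k\|\le K^{-2+o(1)}$ and $\|\Delta x_k\|\le K^{-1+o(1)}$. For a cut $\kappa$ and $j<\kappa$, condition (11) gives
$$
\begin{gathered}
\ell_\kappa(x_j)-h_j=\sum_{j<i<\kappa}\langle v_i-v_\kappa,\Delta x_i\rangle\le(\kappa-1-j)K^{-3+o(1)},\\
\ell_\kappa(z_j)-h_j\le K^{-2+o(1)} .
\end{gathered}\tag{22}
$$

We remove these possible violations by adding a one-dimensional run $(\xi_j)$ for each cut. Its slope $v_k$ equals $\omega=K^{-9/4}$ for $k\le k_0$, equals $-M$ for $k=\kappa$, and is zero otherwise. Choose $\xi_0$ so that $\xi_{\kappa-1}=0$, and put $M=\beta_\kappa\xi_{\kappa-2}/s_\kappa$. Then $\xi_j$ decreases until step $\kappa-1$ and remains zero afterwards.

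The slope at step $k$ is a subgradient at $\xi_k$ of the convex function
$$
\chi(\xi)=\max\{\omega(\xi-\xi_{k_0}),\,0,\,-M\xi\}.
$$
Use the heights $\chi(\xi_j)$, and take the minimizer $\xi_{k_0}$ as every comparison point. This run satisfies (10) for all pairs $k,j$.

We have $\beta_i\ge1-2/(c_0i)$, so $\prod_{k_0/2<i\le K}\beta_i\ge K^{-o(1)}$. The decrements $\xi_{k-1}-\xi_k$ are therefore at least $K^{-5/4-o(1)}$ for $k_0\le k<\kappa$, and they never exceed $K^{-5/4}$. Since $\kappa-1\ge2k_0$, it follows that for $j<\kappa$,
$$
M\xi_j\ge(\kappa-1-j)K^{-5/2-o(1)},\qquad M\xi_{k_0}\ge K^{-3/2-o(1)},\qquad \xi_0\le K^{-1/4}.
$$
At step $\kappa$, the affine function of this run is $-M\xi$. Its margins in (10) thus cover the violations in (22).

Take the direct sum of the main run and these $2H$ runs. It satisfies (a) and (b) with the same $\Gamma$, and we may take the constant $R=n_0+2\zeta+1$. The proposition now follows from (21). ∎

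*Proof of Theorem 5.1.* By scaling, take $s=1$. Put $\iota=1/(\alpha-1)$ and $c_0=\min\{\iota,1-2\iota\}$, and take $Q,C$ from Proposition 5.3. Use rule (C) on all intervals $(Q^j/4,Q^j/2]$, $j\ge1$, and rule (F) elsewhere.

Then $t_k\ge\iota k$. Rule (F) has no slack, while rule (C) has $\delta_k=(1-2\iota)t_k+\iota^2$. The sequence is therefore admissible, and every window satisfies
$$
\sum_{q<k\le2q}\delta_k\ge(1-2\iota)\,q\,t_q\ge c_0A_q .
$$
Apply Proposition 5.3 with $H=\lfloor\log_CK\rfloor$, and then Lemma 5.2. ∎

## 6 Backtracking and the convergence rate of Algorithm 2

When $L$ is unknown, slack arises automatically from reductions of the step size. The following is the method of [10, Remark 4.1(vi)] with reduction factor two.

> **Algorithm 2.**
> **Input:** $x_0$ and $s_0>0$. Let $(t_k)$ follow rule (F).
> **For** $k=1,2,\dots$, compute $y_k$ by (3). Let $s_k$ be the first of $s_{k-1},s_{k-1}/2,\dots$ for which (2) holds at $(x_{k-1},y_k)$. Set $x_k=p_{s_k}(x_{k-1},y_k)$.

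For $s_0\le1/L$, no reduction occurs. For $m=1$ and $s_0\ge1/L$, the error is at most $4LR^2/(k+1)^2$, however large $s_0$ is [2].

With varying step sizes, (5) no longer implies $F(x_k)\le F(x_0)$. We therefore use the global form of Assumption 2.2.

**Theorem 6.1.** *If Assumption 2.2 holds globally and $s_0\ge1/L$, then Algorithm 2 satisfies*
$$
u_0(x_k)\le\frac{4LR^2\big(1+4\ln(2Ls_0)\big)^2}{(k+1)^2}.
$$

*Proof.* Suppose that $2E_k\le M^2$ on $\mathbb B$, with $M\ge R$. Evaluating $E_k$ at a point that dominates $x_k$ shows that $\|w_k-z\|\le M+2R$ for all $z\in\mathbb B$. By (7), on $\mathbb B$,
$$
2E_{k+1}\le M^2+4\rho_kR(M+R)\le(M+4\rho_kR)^2 .
$$
Here $\rho_k=1-s_{k+1}/s_k\le\ln(s_k/s_{k+1})$. Starting from $M=R$, we obtain
$$
2A_ku_0(x_k)\le R^2\big(1+4\ln(s_1/s_k)\big)^2 .
$$
It remains to use $s_k\ge1/(2L)$ and $t_k\ge(k+1)/2$. ∎

**Theorem 6.2.** *There are absolute constants $c,C>0$ with the following property. For every $s_0>0$ and all integers $H\ge1$ and $K\ge C^H$, there is a problem with $m=2$ and $L=2^H/s_0$, satisfying Assumption 2.2 globally, on which Algorithm 2 gives*
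$$
u_0(x_K)\ge c\,\frac{LR^2\log_2^2(Ls_0)}{K^2}.
$$

*Proof.* By scaling, take $s_0=1$. Prescribe step sizes that are halved at the first step of each of the $H$ windows. Then $\delta_{q+1}=A_q/2$ for each window $(q,2q]$, and all other slacks vanish. Proposition 5.3, with $c_0=1/2$, and Lemma 5.2 give a problem on which
$$
u_0(x_K)\ge c\,2^HR^2H^2/K^2 .
$$
We now add coordinates that make backtracking select exactly these step sizes.

For each $\kappa=q_n+1$, take $\xi_j,\omega,M$ from Step 5, and put $s'=s_\kappa$. That one-dimensional run contributes $s'M\ge K^{-5/4-o(1)}$ to $x_\kappa-y_\kappa$. All other coordinates together contribute at most $K^{-2+o(1)}$, provided the run added in Lemma 5.2 is small enough. Hence $\|x_\kappa-y_\kappa\|\le2s'M$.

Introduce a new coordinate $u$ with initial value $3\xi_0$, and add to both objectives
$$
\frac1{2s'}\min\{u,0\}^2+3\omega\max\{u-3\xi_{k_0},0\}.
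$$
The first term belongs to the smooth part and the second to the nonsmooth part. The common smooth part $f$, summed over the $H$ new coordinates, has $L=2^H$.

The subproblem separates into the old coordinates and the individual new ones. With the prescribed step sizes, the old iterates are unchanged and the new coordinate equals $3\xi_k$. Test (2) becomes
$$
f(p)-f(y)-\langle\nabla f(y),p-y\rangle\le\frac{\|p-y\|^2}{2s}. \tag{23}
$$
At a step with no prescribed halving, all new coordinates of $y_k$ and $x_k$ are nonnegative. The left side of (23) vanishes, so the first trial is accepted.

At step $\kappa$, the corresponding new coordinate of $y_\kappa$ is $-b$, where $b=3s'M\le3\xi_{k_0}$. The trial $s=2s'$ moves it to $b$ and leaves the other new coordinates at their values in $y_\kappa$.

For any convex $\Phi$, monotonicity of $\partial\Phi$ gives
$$
\|\operatorname{prox}_{2s'\Phi}(y)-y\|\le2\|\operatorname{prox}_{s'\Phi}(y)-y\| .
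$$
So the old coordinates move by at most $4s'M$. The left side of (23) equals $3b^2/(2s')=13.5\,s'M^2$, while the right side is at most
$$
\frac{4b^2+16s'^2M^2}{4s'}=13\,s'M^2 .
$$
This trial is rejected. The trial $s=s'$ moves the coordinate to $0$. The left side of (23) is then $b^2/(2s')$, so this trial is accepted.

Algorithm 2 therefore uses the prescribed step sizes. The added function is common to both objectives, depends only on the new coordinates, and has a minimizer within distance $3\sqrt H K^{-1/4}\le1$ of their initial value. Hence $u_0(x_K)$ does not decrease, and Assumption 2.2 holds globally with radius $R+1\le2R$. ∎
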